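# A Sharp Independence-Number Threshold for Marginal-Gain Coordination with 2nd-Order Submodular Objectives on Two-Way and Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the network-dependent guarantee of Xu and Tzoumas's algorithm Anaconda can be improved. That guarantee degrades with the fractional independence number of the network. For coverage objectives the ordinary independence number $\nu$ suffices, and we determine exactly for which $\nu$ this extends to all monotone, submodular, 2nd-order submodular objectives. We consider two-way and acyclic networks of $n$ agents. If $\nu\le2$ and each agent listens to all peers that can reach it, Anaconda asymptotically attains $1/3$ of the optimum, although the fractional bound can be as weak as $O(\sqrt{\log n/n})$. At $\nu=3$ no constant ratio is possible. For infinitely many $n$ we construct networks and objectives on which no-regret learning of marginal gains has asymptotic ratio $O(n^{-1/10})$, under any bandwidth and any neighbor selection. On the acyclic networks the obstruction applies to all algorithms: with $q$ actions per agent, none guarantees more than $1/q+O(n^{-1/10})$, while random choice guarantees $1/q$. For fixed $\nu\ge7$, the worst asymptotic ratio of Anaconda at full bandwidth lies between $\Omega(n^{-1+2/\nu})$ and $O(n^{-1+6/\nu}\log n)$.

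## I. Introduction

Teams of cameras and robots share their decisions so that they do not gather the same information twice. Three features of such teams make it hard to guarantee that this sharing works:

*(a) Missing links:* Distance and obstacles prevent some pairs of agents from communicating. No choice of neighbors repairs these pairs.

*(b) Local feedback:* An agent can evaluate the objective only on its own action and the actions it hears.

*(c) General objectives:* Algorithms are usually tested on coverage, but their guarantees are meant for a larger class of functions.

The task is to solve
$$\max_{a_{i,t}\in\mathcal V_i}\ \sum_{t=1}^T f\big(\{a_{i,t}\}_{i\in\mathcal N}\big),\tag{1}$$
where $\mathcal N$ is a set of $n$ agents, $\mathcal V_i$ is the action set of agent $i$, and $f$ is an unknown submodular function.

With complete information, the greedy algorithm attains half of the optimum [2]. Gharesifard and Smith [3] studied it on acyclic networks with missing links. Grimsman, Ali, Hespanha and Marden [4] proved the ratio $1/(1+\alpha^\star)$ there, where $\alpha^\star$ is the fractional independence number. Xu and Tzoumas [1] introduced Anaconda, which learns both actions and neighbors from bandit feedback. Their Theorem 2 gives the asymptotic ratio $1/(1+\kappa_f\beta)$, where $\kappa_f$ is the curvature and $\beta$ measures how much the agents overcount their contributions. They then bound $\beta$ by $\alpha^\star$.

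This last step uses only submodularity. However, [1] also assumes *2nd-order submodularity*, a property of coverage functions that makes neighbor selection tractable. For coverage, $\beta$ is at most the independence number $\nu$, the largest number of agents with no link among them. The difference matters: $\alpha^\star$ can be $\Omega(\sqrt{n/\log n})$ when $\nu=2$ [7], and $\Omega(n^{2/3}/\log^{4/3}n)$ when $\nu=3$ [8]. We therefore ask whether the assumptions of [1] allow $\alpha^\star$ to be replaced by $\nu$, or by any function of $\nu$.

**Contributions.** For two-way and acyclic networks, the answer is yes for $\nu\le2$ and no for every $\nu\ge3$ (Table I).

*a) Improved guarantee:* We prove $\beta\le2$ when $\nu\le2$, and $\beta\le\nu^2n^{1-2/\nu}$ for all $\nu\ge2$ (Theorem 1). These bounds apply to Anaconda unchanged when each agent listens to all peers that can reach it.

*b) Collapse at independence number three:* For infinitely many $n$, we construct networks with $\nu=3$ and $\beta=\Omega(n^{1/10})$. Only an $O(n^{-1/5})$ fraction of the pairs lack a link. In the worst case, every no-regret learner of marginal gains has asymptotic ratio $O(n^{-1/10})$ on them, however it selects neighbors (Theorems 2 and 3).

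*c) A limit for all algorithms:* On the acyclic versions of these networks, no algorithm improves the worst-case guarantee of random choice by more than $O(n^{-1/10})$. This holds for every horizon, with unlimited computation and message length.

**Table I.** Worst-case $\beta$ on two-way or acyclic networks with independence number at most $\nu$. The example for $\nu=3$ exists for infinitely many $n$.

| Objective | $\nu=2$ | $\nu=3$ | fixed $\nu\ge7$ |
|---|---|---|---|
| Coverage | $2$ | $3$ | $\nu$ |
| 2nd-order, upper bound | $2$ | $9n^{1/3}$ | $\nu^2n^{1-2/\nu}$ |
| 2nd-order, example | $2$ | $\Omega(n^{1/10})$ | $\Omega(n^{1-6/\nu}/\log n)$ |

**Comparison with earlier work.** Theorem 1 of [4] also states a converse in terms of $\alpha^\star$ for general submodular objectives. We do not use it, and our Theorem 1 shows that no such converse holds for the class of [1]. Corah and Michael [5] use 2nd-order submodularity to bound the loss from missing links by a sum of pairwise overlaps. We start from a similar expansion and turn it into a ratio that depends only on the network. The recursion on $\nu$ follows Wigderson's coloring argument [10]. Downie, Gharesifard and Smith [6] hide good actions from algorithms that evaluate only small sets. We also hide actions, but some of our agents evaluate sets involving almost the whole team.

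Our example at $\nu=3$ relies on the optimally pseudorandom $K_4$-free graphs recently found by Han, Ihringer and Van Maldeghem [9]. Two further ideas have precedents. Balcan and Harvey [11] build hard submodular functions from expanders by truncation. Absorbing a perturbation into a concave function of cardinality is a standard device; see [12].

## II. Distributed Coordination with Missing Links

We adopt the model of [1], with the following notation:

- $[n]=\{1,\dots,n\}$ and $\mathcal N=[n]$. The action sets $\mathcal V_i$ are finite and disjoint, with union $\mathcal V$.
- $f(u\mid S)=f(S\cup\{u\})-f(S)$.
- $\Delta_Uf(S)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}f(S\cup W)$ for disjoint $U$ and $S$.
- $\Delta^j\phi$ is the $j$-th forward difference, with unit step, of a function $\phi$ of one real variable.

**Coordination graph.** Agent $i$ can be reached by the agents in $\mathcal M_i\subseteq\mathcal N\setminus\{i\}$. The coordination graph $\mathcal G$ has an arc $j\to i$ for each $j\in\mathcal M_i$. It is *two-way* if the reverse of every arc is an arc. If $\mathcal G$ is acyclic, we number the agents so that $\mathcal M_i\subseteq[i-1]$.

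Two agents are *linked* if an arc joins them in some direction, and *blind* to each other otherwise. A *clique* is a set of pairwise linked agents. The independence number $\nu(\mathcal G)$ is the largest size of a pairwise blind set. The fractional independence number $\alpha^\star(\mathcal G)$ is the largest total of nonnegative agent weights that give each clique weight at most $1$. By duality, it is also the least total of nonnegative clique weights that cover each agent at least once. It is $0$ for a graph with no agents.

**Algorithms.** At time $t$, agent $i$ selects an action $a_{i,t}\in\mathcal V_i$ and a neighborhood $\mathcal N_{i,t}\subseteq\mathcal M_i$. It receives its neighbors' actions and observes $f$ on all subsets of $\{a_{j,t}:j\in\mathcal N_{i,t}\cup\{i\}\}$. *Full bandwidth* means that $\mathcal N_{i,t}=\mathcal M_i$ throughout.

For our impossibility results, the agents may also know $\mathcal G$, share random bits, and send arbitrary messages along the arcs of $\mathcal G$. Performance is measured by
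$$R_T=\frac{\mathbb E\big[\sum_{t=1}^Tf(\mathcal A_t)\big]}{T\,f(\mathcal A^{\mathsf{OPT}})},$$
where $\mathcal A_t=\{a_{i,t}\}_{i\in\mathcal N}$ and $\mathcal A^{\mathsf{OPT}}$ is an optimal profile, assumed to have positive value.

**Definition 1** (Admissible Objective). A set function $f$ is *admissible* if $f(\emptyset)=0$ and
$$(-1)^{|U|+1}\Delta_Uf(S)\ge0\quad\text{for all disjoint }U,S\text{ with }1\le|U|\le3.\tag{2}$$

The cases $|U|=1,2,3$ are monotonicity, submodularity and 2nd-order submodularity [13]. By telescoping, this is exactly the class assumed in [1]. Intuitively, the third condition says that the overlap of two actions shrinks as other actions are added. The curvature of $f$ is $\kappa_f=1-\min_{u:f(u)>0}f(u\mid\mathcal V\setminus\{u\})/f(u)\in[0,1]$.

**Definition 2** (Marginal-Gain Learner). Let $r_{i,t}(a)=f(a\mid\{a_{j,t}\}_{j\in\mathcal N_{i,t}})$ and
$$\mathrm{Reg}_i(T)=\max_{a\in\mathcal V_i}\mathbb E\sum_{t=1}^T\big[r_{i,t}(a)-r_{i,t}(a_{i,t})\big].$$
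An algorithm is a *marginal-gain learner* if $\mathrm{Reg}_i(T)\le o(T)$ for all $i$ on every fixed instance. Its rule for selecting neighbors is arbitrary.

Anaconda is a marginal-gain learner [1, Lemma 2].

**Definition 3** (Overcounting Factor). Let
$$\beta(\mathcal G)=\sup_F\frac{\sum_{i\in\mathcal N}F(i\mid\mathcal M_i)}{F(\mathcal N)},$$
where $F$ ranges over the admissible functions on $2^{\mathcal N}$ with $F(\mathcal N)>0$.

This is the worst value of the parameter $\beta$ of [1] at full bandwidth. Taking $F(S)=\min\{1,|S\cap I|\}$ for a largest pairwise blind set $I$ shows that $\beta(\mathcal G)\ge\nu(\mathcal G)$.

If $F(S)$ is the total weight of the targets covered by $S$, the quotient is at most $\nu(\mathcal G)$. Indeed, the agents whose marginal gains count a given target are pairwise blind.

**Problem 1.** For which $\nu$ is $\beta(\mathcal G)$ bounded over all two-way or acyclic $\mathcal G$ with $\nu(\mathcal G)\le\nu$? When it is unbounded, can another algorithm still guarantee a constant ratio?

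## III. Construction of the Hard Objective

We build an admissible function from an undirected graph $\mathcal H$ on $\mathcal N$, whose edges will be blind pairs. We first state the property required of $\mathcal H$ (Section III-A) and then define the function (Section III-B). The proofs are in Appendix A.

### A. Spread Graphs

**Definition 4** (Spread Graph). Let $k\ge\ell\ge1$ and $m\ge0$ be integers. The graph $\mathcal H$ is *$(k,\ell,m)$-spread* if, for every set $Z$ of at least $k$ vertices, at most $m$ vertices have fewer than $\ell$ neighbors in $Z$. The associated *cost* is
$$L=(\ell+m)\,k^2/\ell^2.\tag{3}$$

Intuitively, almost every agent is blind to many members of any large group. The construction is useful when $L$ is much smaller than $n$.

An *$(n,d,\lambda)$-graph* is a $d$-regular graph on $n$ vertices in which all adjacency eigenvalues except the largest have absolute value at most $\lambda$. We use one external theorem.

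**Fact 1** (Han, Ihringer and Van Maldeghem [9, Theorem 1.1]). *There is an infinite family of $K_4$-free $(n,d,\lambda)$-graphs with $d=\Theta(n^{4/5})$ and $\lambda=O(\sqrt d)$.*

**Lemma 1** (Clique-Free Spread Graphs).

1. *Every $(n,d,\lambda)$-graph with $d,\lambda\ge1$ is spread with cost $L\le36\lambda(n/d)^{5/2}$. In particular, the graphs of Fact 1 have $L=O(n^{9/10})$.*
2. *For all $\nu\ge3$ and $n\ge2$, some $K_{\nu+1}$-free graph on $n$ vertices is spread with cost $L=O(n^{6/\nu}\log n)$. The implied constant is absolute.*

### B. The Objective

Fix a $(k,\ell,m)$-spread graph $\mathcal H$. Each agent $i$ owns a *bad* element $b_i$ and a *good* element $g_i$. For a set $S$ of these $2n$ elements, let $g(S)$ count its good elements. Let $y_i(S)$ count its elements that are owned by $\mathcal H$-neighbors of $i$. Put
$$\psi(y)=\max\{0,1-y/\ell\}^3,\qquad h(S)=g(S)-\sum_{i\in\mathcal N}\mathbf 1[b_i\notin S]\,\psi\big(y_i(S)\big).\tag{4}$$

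Under $h$, the element $g_i$ collects a private unit of value. The element $b_i$ collects a unit that the $\mathcal H$-neighbors of $i$ also collect between them. An agent that hears none of these neighbors cannot tell the two apart.

This is not yet a hard instance. Since $h(\emptyset)=-n$, the bad elements together gain $n$. Most of that gain occurs on small sets, so we remove it with a cutoff. Let
$$\chi(x)=\Pr\big[2k+k(\xi_1+\xi_2+\xi_3)\le x\big],$$
where the $\xi_j$ are independent and uniform on $[0,1]$. Thus $\chi(x)=0$ for $x\le2k$ and $\chi(x)=1$ for $x\ge5k$. With the absolute constant $C=113e^8$, define
$$\Phi(S)=CL\big(1-e^{-|S|/k}\big)+\chi(|S|)\,h(S).\tag{5}$$

The first term repairs the violations of (2) caused by the cutoff. A term of size $O(L)$ is enough because, where $\chi$ varies, at most $m$ summands in (4) are nonzero.

**Lemma 2** (Properties of the Objective).

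1. *$\Phi$ is admissible.*
2. *$\Phi(S)\le CL+g(S)$ for all $S$, and $\Phi(\{g_1,\dots,g_n\})\ge n$.*
3. *If $S$ has no element owned by $i$ or by an $\mathcal H$-neighbor of $i$, then $\Phi(b_i\mid S)=\Phi(g_i\mid S)\ge1$.*

## IV. Suboptimality Guarantees and Their Limits

We first improve the bound of [1] (Section IV-A). We then derive impossibility results from any spread graph (Section IV-B), and combine the two to solve Problem 1 (Section IV-C). The proofs are in Appendices B and C.

### A. Improved Bound

The next proposition is the full-bandwidth form of [1, Theorem 2].

**Proposition 1** (From Overcounting to Performance [1]). *For admissible $f$, every marginal-gain learner at full bandwidth satisfies*
$$\liminf_{T\to\infty}R_T\ge\frac1{1+\kappa_f\,\beta(\mathcal G)}.$$

**Theorem 1** (Overcounting under 2nd-Order Submodularity). *Let $\mathcal G$ be two-way or acyclic, and let $\mathcal D_j$ be the set of agents $i>j$ that are blind to $j$. Then*
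$$\beta(\mathcal G)\le1+\max_{j\in\mathcal N}\alpha^\star\big(\mathcal G[\mathcal D_j]\big)\le\alpha^\star(\mathcal G).\tag{6}$$
*If $\nu(\mathcal G)\le2$, then $\beta(\mathcal G)=\nu(\mathcal G)$. For every integer $\nu\ge2$ with $\nu(\mathcal G)\le\nu$,*
$$\beta(\mathcal G)\le\nu^2\,n^{1-2/\nu}.\tag{7}$$

By (6), only the agents blind to a single agent need to be covered by cliques. The proof applies the clique argument of [4] to a conditional form of the Value of Coordination of [1]. Deleting arcs cannot decrease $\beta$, so the theorem also applies to any directed network through its acyclic spanning subgraphs, as in [1].

### B. Impossibility Bounds

**Theorem 2** (Limits from a Spread Graph). *Let $\mathcal H$ be spread with cost $L$, and let every edge of $\mathcal H$ be a blind pair of $\mathcal G$.*

1. *We have $\beta(\mathcal G)\ge n/(CL)$. Moreover, there is an admissible objective with two actions per agent on which every marginal-gain learner has*
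$$\limsup_{T\to\infty}R_T\le\frac{2CL}n.$$
2. *Suppose $\mathcal G$ is acyclic. For every $q\ge2$, every $T$ and every algorithm, there is an admissible objective with $q$ actions per agent on which*
$$R_T\le\frac1q+\frac{CL}n.$$

The term $1/q$ is optimal. Suppose each agent acts uniformly at random, and let $\mathcal A^{\mathsf{OPT}}=\{o_i\}_{i\in\mathcal N}$. Monotonicity and submodularity give
$$\mathbb Ef(\mathcal A_t)\ge\sum_i\frac1q\,f\big(o_i\mid\{o_j\}_{j<i}\big)=\frac1q\,f(\mathcal A^{\mathsf{OPT}}).$$

### C. Combined Threshold

**Theorem 3** (Sharp Threshold).

1. *Let $\mathcal G$ be two-way or acyclic, with $\nu(\mathcal G)\le2$. For every admissible $f$, Anaconda at full bandwidth has*
$$\liminf_{T\to\infty}R_T\ge\frac1{1+2\kappa_f}\ge\frac13.$$
2. *For infinitely many $n$, there is a two-way network with independence number $3$ in which each agent is blind to $O(n^{4/5})$ others, with the following properties.*
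   - *On this network, and on each of its acyclic orientations, $\beta=\Omega(n^{1/10})$. On some admissible objective, every marginal-gain learner has $\limsup_TR_T=O(n^{-1/10})$.*
   - *On each acyclic orientation, for every $q\ge2$ and $T$, every algorithm has $R_T\le1/q+O(n^{-1/10})$ on some admissible objective with $q$ actions per agent.*
3. *For every $\nu\ge7$ and $n\ge2$, some two-way network with independence number at most $\nu$ has the two listed properties with $n^{1/10}$ replaced by $n^{1-6/\nu}/\log n$.*

On the networks of part 2, Anaconda at full bandwidth asymptotically attains $1/4$ for every coverage objective. Its worst-case ratios on coverage and on the class of [1] therefore differ by a polynomial factor. The hard objectives of Theorem 2(1) necessarily have curvature close to $1$ on these networks, since [1] also proves the asymptotic ratio $1-\kappa_f$.

## V. Necessity of the Assumptions

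**2nd-order submodularity is needed at $\nu=2$.** Golovnev and Haviv [14] prove the following for some $\epsilon>0$ and all large $n$. There is a binary $n\times n$ matrix with unit diagonal and rank at most $n^{1-\epsilon}$ over $\mathbb F_2$, whose off-diagonal nonzero entries lie on the edges of a triangle-free graph.

Let $\mathcal G$ be the complement of that graph, and let $F(S)$ be the rank of the columns in $S$. The function $F$ is monotone and submodular. The columns in $\mathcal M_i$ vanish in row $i$, so $F(i\mid\mathcal M_i)=1$. The quotient in Definition 3 is thus at least $n^\epsilon$, although $\nu(\mathcal G)\le2$.

**Acyclicity is needed to exclude all algorithms.** In a two-way network, take a maximal pairwise blind set as leaders, and assign each other agent to a linked leader. Given full bandwidth and arbitrary messages, each leader can make its group try every joint action and then keep the best one.

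By submodularity, the optimal values of the groups sum to at least $f(\mathcal A^{\mathsf{OPT}})$. By monotonicity, the final profile is worth at least the largest of them. This exhaustive protocol has asymptotic ratio at least $1/\nu(\mathcal G)$, so Theorem 2(2) does not extend to two-way networks.

## VI. Conclusion

On two-way and acyclic networks, 2nd-order submodularity gives the same worst-case overcounting factor as coverage up to independence number two. From independence number three on, the worst-case factor is polynomial in the team size. Neighbor selection cannot prevent the resulting loss, and on acyclic networks no algorithm can.

**Future work.** The threshold is exact, but our exponents do not match. At $\nu=3$, the worst-case growth exponent of $\beta$ lies between $1/10$ and $1/3$, and its value remains open. So does the best ratio at $\nu=3$ for a fixed curvature below $1$.

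## Appendix A. Properties of the Construction

**Proof of Lemma 1.** It suffices to check Definition 4 for $|Z|=k$, because enlarging $Z$ cannot decrease any neighbor count.

*Part 1.* Put $\delta=d/n$, $\ell=\lceil\lambda/\sqrt\delta\,\rceil$ and $k=\lceil2\ell/\delta\rceil$. Then $\ell\le2\lambda/\sqrt\delta$ and $k/\ell\le3/\delta$.

Let $d_Z(i)$ be the number of neighbors of $i$ in $Z$. The vector $\mathbf 1_Z-(k/n)\mathbf 1$ is orthogonal to $\mathbf 1$ and has squared norm at most $k$. Applying the adjacency matrix gives the standard mixing estimate
$$\sum_i\big(d_Z(i)-\delta k\big)^2\le\lambda^2k.$$
A vertex with $d_Z(i)<\ell\le\delta k/2$ contributes at least $\delta^2k^2/4$ to the sum. The number of such vertices is therefore at most
$$\frac{4\lambda^2}{\delta^2k}\le\frac{2\lambda^2}{\delta\ell}\le\frac{2\lambda}{\sqrt\delta}.$$
With $m=\lfloor2\lambda/\sqrt\delta\rfloor$, we obtain $L\le(4\lambda/\sqrt\delta)(9/\delta^2)=36\lambda\delta^{-5/2}$. For the graphs of Fact 1, $\lambda=O(n^{2/5})$ and $\delta=\Theta(n^{-1/5})$. Hence $L=O(n^{9/10})$.

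*Part 2.* Include each edge independently with probability $\delta=n^{-2/\nu}$. The expected number of copies of $K_{\nu+1}$ is at most
$$\frac{n^{\nu+1}\delta^{\nu(\nu+1)/2}}{(\nu+1)!}=\frac1{(\nu+1)!}\le\frac1{24}.$$

Put $\ell=\lceil12\ln n\rceil$, $k=\lceil2\ell/\delta\rceil$ and $m=2k$. If the graph is not $(k,\ell,m)$-spread, there are disjoint $k$-sets $Z,J$ with $d_Z(i)<\ell$ for all $i\in J$.

For fixed $Z$ and $J$, these $k$ events are independent. By the Chernoff bound, each has probability at most $e^{-\delta k/8}\le e^{-\ell/4}\le n^{-3}$. A union bound over $Z$ and $J$ gives failure probability at most $n^{2k}n^{-3k}\le1/2$.

Some graph is therefore both $K_{\nu+1}$-free and spread. Its cost is $L\le3k(3/\delta)^2\le81\ell\delta^{-3}=O(n^{6/\nu}\log n)$. ∎

**Proof of Lemma 2.** Both $\psi$ and $\chi$ are twice continuously differentiable and piecewise cubic. For $j\le3$, their $j$-th differences are thus averages of their $j$-th derivatives. On nonnegative arguments, this gives
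$$(-1)^j\Delta^j\psi\ge0\quad(0\le j\le3),\qquad\psi\le1,\qquad|\Delta\psi|\le\frac3\ell,\qquad|\Delta^2\psi|\le\frac6{\ell^2}.\tag{8}$$
The density of $\xi_1+\xi_2+\xi_3$ and its first two derivatives are bounded in absolute value by $3/4$, $1$ and $2$. Hence
$$|\Delta^j\chi|\le2k^{-j}\quad(1\le j\le3).\tag{9}$$

*Step 1: $h$ satisfies (2).* Let $\phi_i(S)=\mathbf 1[b_i\notin S]\psi(y_i(S))$, and let $E_i$ be the set of elements owned by $\mathcal H$-neighbors of $i$. For $U$ disjoint from $S$,
$$\Delta_U\phi_i(S)=\begin{cases}\mathbf 1[b_i\notin S]\,\Delta^{|U|}\psi(y_i(S)),&U\subseteq E_i,\\-\Delta^{|U|-1}\psi(y_i(S)),&b_i\in U\subseteq E_i\cup\{b_i\},\\0,&\text{otherwise.}\end{cases}\tag{10}$$
By (8), $(-1)^{|U|}\Delta_U\phi_i\ge0$ for $|U|\le3$. The function $g$ has nonnegative first differences and zero higher differences. So $h=g-\sum_i\phi_i$ satisfies (2).

*Step 2: the differences of $h$ are small near the cutoff.* Suppose $2k\le|S|\le8k$. The elements of $S$ have at least $k$ distinct owners, so at most $m$ indices $i$ have $y_i(S)<\ell$. For all other indices, $\phi_i$ vanishes on every superset of $S$. By (8) and (10), for distinct $u,v\notin S$,
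$$|h(S)|\le8k+m,\qquad|\Delta_{\{u\}}h(S)|\le1+\frac{3m}\ell,\qquad|\Delta_{\{u,v\}}h(S)|\le\frac6\ell+\frac{6m}{\ell^2}.$$
Since $k\ge\ell$, equation (3) gives $L\ge k+m$, $L/k\ge1+m/\ell$ and $L/k^2=1/\ell+m/\ell^2$. Therefore
$$|\Delta_Uh(S)|\le8Lk^{-|U|}\qquad(|U|\le2,\ \ 2k\le|S|\le8k).\tag{11}$$

*Step 3: $\Phi$ satisfies (2).* Let $U$ be disjoint from $S$, with $1\le|U|\le3$. The discrete product rule reads
$$\Delta_U\big[\chi(|\cdot|)\,h\big](S)=\sum_{W\subseteq U}\Delta^{|W|}\chi(|S|)\ \Delta_{U\setminus W}h(S\cup W).\tag{12}$$
The term with $W=\emptyset$ has the sign required in (2), by Step 1.

A term with $W\ne\emptyset$ vanishes unless $|S|<5k$ and $|S\cup W|>2k$. In that case $|S\cup W|\le8k$ and $|U\setminus W|\le2$. By (9) and (11), the term has absolute value at most $16Lk^{-|U|}$. There are at most seven such terms.

For $B(x)=1-e^{-x/k}$ and $j\ge1$, we have $(-1)^{j+1}\Delta^jB(x)\ge k^{-j}e^{-(x+j)/k}$. If $|S|<5k$, it follows that
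$$(-1)^{|U|+1}\Delta_U\Phi(S)\ge\big(Ce^{-8}-112\big)Lk^{-|U|}=Lk^{-|U|}.\tag{13}$$
If $|S|\ge5k$, then $\chi=1$ on $S$ and all its supersets, so
$$(-1)^{|U|+1}\Delta_U\Phi(S)\ge(-1)^{|U|+1}\Delta_Uh(S)\ge0.\tag{14}$$
Since $\Phi(\emptyset)=0$, part 1 follows.

*Step 4: values and marginal gains.* The bound $\Phi(S)\le CL+g(S)$ holds because $h\le g$ and $0\le\chi\le1$.

Next, $\Phi(g_i\mid S)\ge1$ whenever $g_i\notin S$. For $|S|<5k$ this follows from (13) and $L\ge k$. For $|S|\ge5k$ it follows from (14) and $h(g_i\mid S)\ge1$. Adding the good elements one at a time proves part 2.

Finally, let $S$ be as in part 3, so that $y_i(S)=0$. The sets $S\cup\{b_i\}$ and $S\cup\{g_i\}$ have the same size and the same value of every $y_j$. Passing from the first to the second raises $g$ by $1$ and raises $\phi_i$ from $0$ to $\psi(0)=1$. No other $\phi_j$ changes. The two sets thus have the same value of $h$, and hence of $\Phi$. Together with $\Phi(g_i\mid S)\ge1$, this proves part 3. ∎

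## Appendix B. Improved Guarantees

**Proof of Proposition 1.** We include the argument of [1] for completeness. Write $\mathcal A^{\mathsf{OPT}}=\{o_i\}_{i\in\mathcal N}$, fix $t$, and let $I=\{i:a_{i,t}\ne o_i\}$. Curvature and submodularity give
$$f(\mathcal A^{\mathsf{OPT}})+(1-\kappa_f)\sum_{i\in I}r_{i,t}(a_{i,t})\le f(\mathcal A^{\mathsf{OPT}}\cup\mathcal A_t)\le f(\mathcal A_t)+\sum_{i\in I}r_{i,t}(o_i).$$
The function $S\mapsto f(\{a_{j,t}\}_{j\in S})$ is admissible, so $\sum_ir_{i,t}(a_{i,t})\le\beta(\mathcal G)f(\mathcal A_t)$. Hence
$$f(\mathcal A^{\mathsf{OPT}})\le\big(1+\kappa_f\beta(\mathcal G)\big)f(\mathcal A_t)+\sum_{i\in\mathcal N}\big[r_{i,t}(o_i)-r_{i,t}(a_{i,t})\big].$$
Sum over $t$, take expectations, and apply Definition 2. ∎

**Proof of Theorem 1.** Let $P_i=\mathcal M_i\cap[i-1]$. Because $\mathcal G$ is two-way or acyclic, $P_i$ is exactly the set of earlier agents linked to $i$.

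*Step 1: proof of (6).* Let $F$ be admissible. For $j\in\mathcal N$ and $W\subseteq\mathcal N\setminus[j]$, define
$$F_j(W)=F\big(j\mid[j-1]\big)-F\big(j\mid[j-1]\cup W\big).$$
For nonempty $U$, we have $\Delta_UF_j(W)=-\Delta_{U\cup\{j\}}F([j-1]\cup W)$. By (2), $F_j$ is monotone and submodular, as in [1, Lemma 1]. Also $F_j(\emptyset)=0$ and $F_j(W)\le F(j\mid[j-1])$.

Start from $P_i$ and add the missing elements of $[i-1]$ in increasing order. This gives
$$\begin{aligned}F(i\mid P_i)-F(i\mid[i-1])&=\sum_{j:\,i\in\mathcal D_j}\Big[F\big(i\mid P_i\cup[j-1]\big)-F\big(i\mid P_i\cup[j]\big)\Big]\\&=\sum_{j:\,i\in\mathcal D_j}F_j\big(i\mid P_i\setminus[j]\big).\end{aligned}$$
The second equality holds because both summands equal $-\Delta_{\{i,j\}}F(P_i\cup[j-1])$. Now sum over $i$ and use $F(i\mid\mathcal M_i)\le F(i\mid P_i)$:
$$\sum_iF(i\mid\mathcal M_i)\le F(\mathcal N)+\sum_j\sum_{i\in\mathcal D_j}F_j\big(i\mid P_i\setminus[j]\big).\tag{15}$$

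Let $K\subseteq\mathcal D_j$ be a clique. For $i\in K$, the set $P_i\setminus[j]$ contains $K\cap[i-1]$. Submodularity of $F_j$ yields
$$\sum_{i\in K}F_j\big(i\mid P_i\setminus[j]\big)\le\sum_{i\in K}F_j\big(i\mid K\cap[i-1]\big)=F_j(K)\le F\big(j\mid[j-1]\big).$$
The summands are nonnegative. Weighting these inequalities by an optimal fractional clique cover of $\mathcal D_j$ therefore bounds the inner sum in (15) by $\alpha^\star(\mathcal G[\mathcal D_j])F(j\mid[j-1])$. Since $\sum_jF(j\mid[j-1])=F(\mathcal N)$, the first inequality in (6) follows.

For the second inequality, take an optimal weighting of $\mathcal D_j$, give $j$ weight $1$, and give all other agents weight $0$. This is feasible in $\mathcal G$, because no clique contains both $j$ and a member of $\mathcal D_j$.

*Step 2: independence number at most two.* If $\nu(\mathcal G)=1$, every $\mathcal D_j$ is empty. If $\nu(\mathcal G)=2$, every $\mathcal D_j$ is a clique, since a blind pair inside it would form a pairwise blind triple with $j$. In both cases (6) gives $\beta(\mathcal G)\le\nu(\mathcal G)$. The reverse inequality was noted after Definition 3.

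*Step 3: a decomposition, following [10].* Consider a graph on $p\ge1$ agents with independence number at most $s\ge2$, and put $D=p^{1-1/s}$. While some remaining agent is blind to at least $D$ remaining agents, remove the latter as one *block*.

Each block has size $p'\ge D$ and independence number at most $s-1$. In particular,
$$(p')^{-1/(s-1)}\le p^{-1/s}.\tag{16}$$
In the final *remainder*, every agent is blind to fewer than $D$ others.

We claim that any graph on $p$ agents with independence number at most $s$ can be partitioned into at most
$$(2s-1)\,p^{1-1/s}\tag{17}$$
cliques. This is clear for $s=1$. For $s\ge2$, induction and (16) partition a block of size $p'$ into at most $(2s-3)p'p^{-1/s}$ cliques. Greedy coloring of the blind pairs partitions the remainder into at most $\lceil D\rceil\le2D$ cliques. Adding these counts proves the claim.

*Step 4: proof of (7).* For every $W\subseteq\mathcal N$, submodularity and monotonicity give
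$$\sum_{i\in W}F(i\mid\mathcal M_i)\le\sum_{i\in W}F(i\mid\mathcal M_i\cap W)\le\beta(\mathcal G[W])\,F(\mathcal N).$$
Thus $\beta$ is subadditive over partitions of the agents.

We use induction on $\nu$. Step 2 covers $\nu=2$. For $\nu\ge3$, apply the decomposition with $p=n$ and $s=\nu$. By induction and (16), a block of size $p'$ has overcounting factor at most $(\nu-1)^2p'n^{-2/\nu}$. All blocks together contribute at most $(\nu-1)^2n^{1-2/\nu}$.

Within the remainder, each set $\mathcal D_j$ has fewer than $D$ agents and independence number at most $\nu-1$. By (6) and (17), the remainder contributes at most
$$1+(2\nu-3)D^{1-1/(\nu-1)}\le(2\nu-2)\,n^{1-2/\nu}.$$
The total is at most $(\nu^2-1)n^{1-2/\nu}$. ∎

## Appendix C. Impossibility Results

**Proof of Theorem 2.** Let $\Phi$ be given by (5). By assumption, $\mathcal M_i$ contains no $\mathcal H$-neighbor of $i$. Lemma 2(3) therefore applies to any set of elements owned by agents in $\mathcal M_i$.

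*Part 1.* The function $F(S)=\Phi(\{b_i\}_{i\in S})$ is admissible. By Lemma 2, $F(i\mid\mathcal M_i)\ge1$ for all $i$, and $F(\mathcal N)\le CL$. Hence $\beta(\mathcal G)\ge n/(CL)$.

Now let $\mathcal V_i=\{b_i,g_i\}$ and
$$f(S)=\Phi\big(S\cap\{b_1,\dots,b_n\}\big)+\tfrac12\,g(S).$$
This function is admissible, and $f(\mathcal A^{\mathsf{OPT}})\ge n/2$.

Whichever neighbors agent $i$ selects and whatever they play, $r_{i,t}(b_i)\ge1$ and $r_{i,t}(g_i)=1/2$. Each play of $g_i$ thus adds at least $1/2$ to the regret against $b_i$. It follows that
$$\mathbb E\sum_{t=1}^Tf(\mathcal A_t)\le TCL+\frac12\,\mathbb E\sum_{t=1}^Tg(\mathcal A_t)\le TCL+\sum_i\mathrm{Reg}_i(T).$$
Divide by $Tn/2$ and let $T\to\infty$.

*Part 2.* Let $\mathcal V_i=\{i\}\times[q]$. For $\sigma\in[q]^n$, let $\pi_\sigma$ map $(i,\sigma_i)$ to $g_i$ and the other actions of agent $i$ to $b_i$. Define
$$f_\sigma(S)=\Phi\big(\pi_\sigma(S)\big).$$

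We first check admissibility. If $\pi_\sigma(U)$ meets $\pi_\sigma(S)$, then $\Delta_Uf_\sigma(S)=0$. Otherwise, grouping the subsets of $U$ by their images gives
$$\Delta_Uf_\sigma(S)=(-1)^{|U|-|\pi_\sigma(U)|}\,\Delta_{\pi_\sigma(U)}\Phi\big(\pi_\sigma(S)\big).$$
So $f_\sigma$ satisfies (2). Its optimal value is at least $n$, by Lemma 2(2).

Fix an agent $i$, the algorithm's random bits, and all coordinates of $\sigma$ except $\sigma_i$. No value that an agent in $[i]$ can observe depends on $\sigma_i$:

- An agent $j<i$ evaluates only actions of agents in $[j]$.
- Agent $i$ evaluates sets consisting of at most one of its own actions and some actions of agents in $\mathcal M_i$. By Lemma 2(3), the value is the same whether its own action maps to $b_i$ or to $g_i$.

Since $\mathcal G$ is acyclic, the agents in $[i]$ receive messages only from one another. By induction over their decisions, observations and messages, their entire history is the same for all values of $\sigma_i$. In particular, $a_{i,t}$ does not depend on $\sigma_i$.

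Now draw $\sigma$ uniformly. Then $\Pr[a_{i,t}=(i,\sigma_i)]=1/q$ for all $i$ and $t$. Lemma 2(2) gives
$$\mathbb E_\sigma\,\mathbb E\sum_{t=1}^Tf_\sigma(\mathcal A_t)\le T\Big(CL+\frac nq\Big).$$
Some $\sigma$ attains at most this average. Dividing by $Tn$ proves part 2. ∎

**Proof of Theorem 3.** Part 1 follows from Proposition 1 and Theorem 1.

For part 2, let $\mathcal H$ be a graph from Fact 1, and let the two-way network be its complement. In this network and in each of its acyclic orientations, the blind pairs are exactly the edges of $\mathcal H$. Each agent is therefore blind to $O(n^{4/5})$ others, and the independence number is at most $3$.

Lemma 1(1) gives $L=O(n^{9/10})$, and Theorem 2 gives the two listed properties. For large $n$ we have $\beta>2$, so Theorem 1 forces the independence number to be exactly $3$.

Part 3 follows in the same way from Lemma 1(2) and Theorem 2. ∎
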